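# Optimal Convergence Rates for Distributionally Robust Optimization and Equilibrium Problems with Sample Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust programs whose distributional set is built from the sample averages of $q$ bounded moment functions. Sun and Xu showed that the worst-case objective converges exponentially fast, with an unspecified exponent, when the distributional sets do. We determine the optimal rate, uniformly over the true distribution and up to constant factors, with no Slater, closedness or continuity condition. The rate is an explicit transform of a deterministic modulus of continuity. The sample moment scheme attains it, and no estimator does better. We compute it in two cases through new error bounds that hold up to the boundary of the moment space. For $q$ power moments on an interval and costs of smoothness $s$, it is $N^{-\min\{s/q,1/2\}}$. For the Delage–Ye set with convex support and Lipschitz costs, it is the largest diameter of a cap of the support of height $N^{-1/2}$. This is of order $N^{-1/4}$ on a ball, while on a polytope of dimension at least two uniform convergence is impossible. The upper bounds extend to robust Nash equilibria.

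**Key Words.** Distributionally robust minimization, moment problem, minimax rate, Hoffman's lemma, robust Nash equilibrium

## 1 Introduction

A distributionally robust stochastic program has the form

$$
\min_{x\in X}\ v(x),\qquad v(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)], \tag{1.1}
$$

where $\mathcal P$ is a set of distributions containing the true distribution $P_0$ of $\xi$. Since Scarf [16], $\mathcal P$ has often been described by moments. In a data driven problem these are replaced by averages over $N$ samples, as in Delage and Ye [2] and So [18]. This gives a random set $\mathcal P_N$ and an objective $v_N$.

Dupačová [5] established consistency of such schemes. The main theorem of Sun and Xu [19, Theorem 3.1] states that, under compactness conditions, exponential convergence of $\mathcal P_N$ to $\mathcal P$ in a suitable pseudometric implies

$$
\mathrm{Prob}\Big(\sup_{x\in X}|v_N(x)-v(x)|\ge\delta\Big)\le Ce^{-\beta N} \tag{1.2}
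$$

for large $N$ and some $C,\beta>0$. For moment conditions they check the hypothesis through a Hoffman type bound, which is linear in the error of the moments. Later work has developed this approach. Zhang, Xu and Zhang [22] treat cone constraints under Slater type conditions. Liu, Pichler and Xu [11] extend the bound to metrics with $\zeta$-structure. Liu, Yuan and Zhang [12] give criteria for computing Hoffman constants in the Wasserstein metric.

A linear bound in the total variation or Kantorovich metric cannot hold uniformly in the moments. On $[0,1]$, the only distribution with mean $1/2$ and variance $0$ is $\delta_{1/2}$. Variance $t$ admits the uniform distribution on $\{1/2\pm\sqrt t\}$, which is singular to $\delta_{1/2}$ and at Kantorovich distance $\sqrt t$ from it. Hoffman constants therefore blow up near the boundary of the moment space, and the resulting guarantees depend on the unknown $P_0$.

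We ask how fast $v_N$ converges uniformly in $P_0$, and whether another estimator could be faster. Our contributions are as follows.

- Let $\omega$ be the modulus of continuity of the worst-case expectation as a function of the moments. We prove that the optimal uniform rate is
$$
\sup_{t\ge 1/N}\frac{\omega(t)}{\sqrt{Nt}},
$$
with matching exponential upper and lower bounds for every $N$ (Theorem 3.1). If $\omega(t)\asymp t^\alpha$, the rate is $N^{-\min\{\alpha,1/2\}}$. Inserting the sampling error $N^{-1/2}$ into even the sharpest deterministic bound gives only $N^{-\alpha/2}$.
- We prove a global Hölder error bound for power moments and other Chebyshev systems, with sharp exponent. It yields the rate $N^{-\min\{s/q,1/2\}}$ (Theorem 4.1).
- We prove a global error bound, with an absolute constant, for the Delage–Ye set on any convex body (Theorem 4.2). It determines the optimal rate for each such support (Theorem 4.3).

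To our knowledge these results are new. They concern sample moment sets with bounded moment functions, the setting of [19, Corollary 4.1], rather than arbitrary approximations of $\mathcal P$. We do not optimize the dependence on $q$.

Several ideas come from elsewhere. Donoho and Liu [4] describe minimax rates by moduli of continuity, and our lower bound uses Le Cam's two-point method [20]. The rate $N^{-\alpha/2}$ is the usual one for plug-in estimates of Hölder functions [10]. Faster rates at the boundary are familiar for Bernoulli data, through weighted moduli [3] and functionals such as $p^\alpha$ [8]. Gaps between pointwise and uniform rates, and moment comparisons for finitely supported measures, appear in mixture estimation [7, 21]. The impossibility results of Cristi, Russo and Zhang [1] concern a different question, namely the loss from knowing only exact moments.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\preceq$ for the semidefinite order, and $a\asymp b$ when $a/b$ lies between two positive constants. Probabilities and expectations of nonmeasurable quantities are outer ones.

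## 2 Data driven problem

### 2.1 Definition of the problem

Let $\mathscr P$ be the set of probability measures on a measurable space $\Xi$. The following is our only standing assumption.

**Assumption 2.1** *The map $\psi:\Xi\to\mathbb R^q$ is bounded, measurable and not constant. The set $K\subset\mathbb R^q$ is convex and contains $0$. The cost $f:X\times\Xi\to\mathbb R$ is bounded, and measurable in $\xi$.*

Put $m(P):=\mathbb E_P[\psi]$ and $M:=\{m(P):P\in\mathscr P\}$. The moment space $M$ is bounded and convex. Let $\Delta$ be its diameter, and fix $r\in(0,1/2]$ such that $M$ contains a closed ball of radius $r\Delta$ in its affine hull. For $m\in M$ define

$$
\mathcal P(m):=\{P\in\mathscr P: m(P)-m\in K\},\qquad V(x,m):=\sup_{P\in\mathcal P(m)}\mathbb E_P[f(x,\xi)].
$$

The set $\mathcal P(m)$ is nonempty. Suitable choices of $K$ give equality, inequality and semidefinite constraints.

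Let $\xi^1,\dots,\xi^N$ be independent samples from $P_0$, and put $m_0:=m(P_0)$ and $m_N:=\frac1N\sum_j\psi(\xi^j)$. Then

$$
\mathcal P=\mathcal P(m_0),\qquad \mathcal P_N=\mathcal P(m_N),\qquad v=V(\cdot,m_0),\qquad v_N=V(\cdot,m_N).
$$

### 2.2 Metrics and moduli

We use the total variation metric $d_{TV}(P,Q):=\sup_{|g|\le1}(\mathbb E_P[g]-\mathbb E_Q[g])$. For $\Xi\subset\mathbb R^k$ we also use the Kantorovich metric $d_W(P,Q)$, the infimum of $\mathbb E\|\xi-\xi'\|$ over couplings of $P$ and $Q$. The corresponding Hausdorff distances are $\mathbb H_{TV}$ and $\mathbb H_W$.

For $t\ge 0$ and $\varepsilon>0$ define

$$
\omega(t):=\sup\{|V(x,m)-V(x,m')|: x\in X,\ m,m'\in M,\ \|m-m'\|\le t\Delta\},
$$

$$
\Lambda(\varepsilon):=\sup_{t\ge\varepsilon}\sqrt{\varepsilon/t}\ \omega(t). \tag{2.1}
$$

Neither function depends on $P_0$. Since $\omega$ is constant on $[1,\infty)$, for $\varepsilon\le1$ the supremum in (2.1) may be restricted to $t\le1$.

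**Proposition 2.1** *The following hold.*

*(i) $V(x,\cdot)$ is concave on $M$.*

*(ii) $\Lambda$ is nondecreasing, and $\Lambda(\lambda\varepsilon)\le(1+\lambda)\Lambda(\varepsilon)$ for $\lambda>0$.*

*(iii) For $\varepsilon\le1$,*
$$
\max\{\omega(\varepsilon),\sqrt\varepsilon\,\omega(1)\}\le\Lambda(\varepsilon)\le\max\{\omega(\sqrt\varepsilon),\varepsilon^{1/4}\omega(1)\}.
$$

*(iv) If $\omega(t)\le Ct^\alpha$ on $(0,1]$, then $\Lambda(\varepsilon)\le C\varepsilon^{\min\{\alpha,1/2\}}$ on $(0,1]$.*

**Proof.** Since $K$ is convex, a mixture of $P\in\mathcal P(m)$ and $P'\in\mathcal P(m')$ is feasible for the same mixture of $m$ and $m'$. This gives (i). Cutting a segment into $n$ equal parts gives $\omega(nt)\le n\omega(t)$. Part (ii) then follows from $\Lambda(\varepsilon)=\sup_{u\ge1}u^{-1/2}\omega(u\varepsilon)$. For (iii), take $t=\varepsilon$ and $t=1$ in (2.1), and then split the supremum at $t=\sqrt\varepsilon$. Part (iv) is immediate. ■

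## 3 Convergence analysis

We now state the main result.

**Theorem 3.1** *Let Assumption 2.1 hold.*

*(i) For every $P_0\in\mathscr P$, $N\ge1$ and $\varepsilon>0$,*
$$
\mathrm{Prob}\Big(\sup_{x\in X}|v_N(x)-v(x)|>2\Lambda(\varepsilon)\Big)\le 2q\exp\Big(-\frac{N\varepsilon}{4q^2}\Big). \tag{3.1}
$$

*(ii) For every $\varepsilon\in(0,1]$ there are $\bar x\in X$ and $Q_0,Q_1\in\mathscr P$ such that, for every $N$ and every estimator $\hat v=\hat v(\xi^1,\dots,\xi^N)$,*
$$
\max_{P_0\in\{Q_0,Q_1\}}\mathrm{Prob}\Big(|\hat v-v(\bar x)|\ge\frac{\sqrt r}{10}\Lambda(\varepsilon)\Big)\ge\frac14e^{-N\varepsilon}. \tag{3.2}
$$

Part (i) is (1.2) with explicit constants that do not involve $P_0$. Part (ii) shows that the tradeoff between accuracy and exponent is optimal up to constant factors. For example, if $\omega(t)\asymp t^\alpha$, the best exponent $\beta$ in (1.2) that is valid for all $P_0$ is of order $\delta^{\max\{1/\alpha,2\}}$ as $\delta\downarrow0$.

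Dividing $\psi$ and $K$ by $\Delta$ does not change $\mathcal P$, $\mathcal P_N$, $\omega$ or $r$. We therefore take $\Delta=1$ in the rest of this section. Let $e_1,\dots,e_q$ be orthonormal eigenvectors of the covariance matrix of $\psi(\xi)$ under $P_0$, with eigenvalues $\sigma_i^2$. Put

$$
Z_i:=e_i^T(\psi(\xi)-m_0),\qquad c_i:=e_i^T(m_N-m_0).
$$

The next lemma takes the place of a Slater condition. It says that $M$ has room around $m_0$ in every direction in which $m_N$ fluctuates.

**Lemma 3.1** *Let $d=\sum_i\theta_i\sigma_i^2e_i$ with $\sum_i|\theta_i|\le1$. Then $m_0\pm d\in M$, and for all $x\in X$,*
$$
|V(x,m_0+d)-V(x,m_0)|\le B:=\sum_i|\theta_i|\,\omega(\sigma_i^2).
$$

**Proof.** Both $\psi(\xi)=m(\delta_\xi)$ and $m_0$ lie in $M$, so $|Z_i|\le1$. Hence $(1\pm Z_i)\,dP_0$ are probability measures. Their moment vectors are $m_0\pm\sigma_i^2e_i$, which therefore belong to $M$. We have

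$$
m_0\pm d=\Big(1-\sum_i|\theta_i|\Big)m_0+\sum_i|\theta_i|\big(m_0\pm\mathrm{sgn}(\theta_i)\sigma_i^2e_i\big).
$$

Thus $m_0\pm d\in M$, and concavity gives $V(x,m_0\pm d)\ge V(x,m_0)-B$. By concavity again,

$$
V(x,m_0+d)\le2V(x,m_0)-V(x,m_0-d)\le V(x,m_0)+B.\qquad■
$$

**Proof of Theorem 3.1.** Part (i). Let $\eta:=\varepsilon/(4q^2)$. Each $c_i$ is an average of $N$ independent copies of $Z_i$, which is centered, is bounded by $1$ and has variance $\sigma_i^2$. By Bernstein's inequality, with probability at least $1-2qe^{-N\eta}$,

$$
|c_i|\le\sigma_i\sqrt{2\eta}+\tfrac23\eta,\qquad i=1,\dots,q.
$$

We work on this event. Let $J:=\{i:\sigma_i^2\ge\varepsilon\}$.

For $i\in J$ we have $\sqrt\eta\le\sigma_i/2$, so $|c_i|\le2\sigma_i\sqrt\eta$. Hence $\theta_i:=c_i/\sigma_i^2$ satisfies

$$
|\theta_i|\le\frac1q\sqrt{\varepsilon/\sigma_i^2}\le\frac1q.
$$

Lemma 3.1 applies to $d:=\sum_{i\in J}c_ie_i$. It gives $m_0+d\in M$ and

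$$
|V(x,m_0+d)-V(x,m_0)|\le\frac1q\sum_{i\in J}\sqrt{\varepsilon/\sigma_i^2}\ \omega(\sigma_i^2)\le\Lambda(\varepsilon).
$$

For $i\notin J$ we have $\sigma_i<2q\sqrt\eta$, so $|c_i|\le4q\eta=\varepsilon/q$. Thus $\|m_N-(m_0+d)\|\le\varepsilon$. Since $m_N\in M$,

$$
|V(x,m_N)-V(x,m_0+d)|\le\omega(\varepsilon)\le\Lambda(\varepsilon).
$$

Adding the two estimates proves (3.1).

Part (ii). We may assume $\Lambda(\varepsilon)>0$. Choose $t\in[\varepsilon,1]$, $\bar x\in X$ and $m,m'\in M$ with $\|m-m'\|\le t$ such that $G:=|V(\bar x,m)-V(\bar x,m')|$ satisfies $\sqrt{\varepsilon/t}\,G\ge\frac45\Lambda(\varepsilon)$.

Let $m_c$ be the center of a relative ball of radius $r$ in $M$. Put $b_\pm:=m_c\pm r(m'-m)/t\in M$ and $\tau:=t/(t+2r)$. Then

$$
m'':=(1-\tau)m+\tau b_+=(1-\tau)m'+\tau b_-.
$$

Exchanging $m$ and $m'$ if necessary, we have $|V(\bar x,m'')-V(\bar x,m)|\ge G/2$.

Take $A,B\in\mathscr P$ with $m(A)=m$ and $m(B)=b_+$, and consider

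$$
Q^\phi:=(\cos^2\phi)A+(\sin^2\phi)B,\qquad 0\le\phi\le\arctan\sqrt{t/(2r)}.
$$

The moments of $Q^\phi$ run from $m$ to $m''$. Divide the range of $\phi$ into $n:=\lceil\sqrt{t/(r\varepsilon)}\,\rceil\le2\sqrt{t/(r\varepsilon)}$ equal steps. Their length $h$ is at most $\sqrt{\varepsilon/2}$. The endpoints $Q_0,Q_1$ of one of the steps satisfy

$$
|V(\bar x,m(Q_0))-V(\bar x,m(Q_1))|\ge\frac G{2n}\ge\frac{\sqrt r}5\Lambda(\varepsilon). \tag{3.3}
$$

The Cauchy–Schwarz inequality in $\mathbb R^2$, applied pointwise to densities, gives

$$
\int\sqrt{dQ_0\,dQ_1}\ge\cos\phi\cos(\phi+h)+\sin\phi\sin(\phi+h)=\cos h.
$$

Moreover $\cos^2h\ge1-\varepsilon/2\ge e^{-\varepsilon}$. On every sample, $\hat v$ misses one of the two values in (3.3) by at least $\sqrt r\Lambda(\varepsilon)/10$. The sum of the two probabilities in (3.2) is therefore at least

$$
\int\min\{dQ_0^N,dQ_1^N\}\ge\frac12\Big(\int\sqrt{dQ_0\,dQ_1}\Big)^{2N}\ge\frac12e^{-N\varepsilon}.\qquad■
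$$

Define the minimax risk

$$
R_N:=\inf_{\hat v}\sup_{P_0}\mathbb E\sup_{x\in X}|\hat v(x)-v(x)|,
$$

where the infimum is over all estimators of the function $v$.

**Corollary 3.1** *For every $N$,*
$$
\frac{\sqrt r}{40e}\Lambda(1/N)\le R_N\le\sup_{P_0}\mathbb E\sup_{x\in X}|v_N(x)-v(x)|\le10q^2(1+\ln 2q)\,\Lambda(1/N).
$$
*In particular, $R_N\to0$ if and only if $\omega(0+)=0$, and $R_N=O(N^{-1/2})$ if and only if $\omega(t)=O(\sqrt t)$.*

**Proof.** The first inequality follows from (3.2) with $\varepsilon=1/N$. For the last, apply (3.1) with $\varepsilon=4q^2z/N$, together with Proposition 2.1 (ii). The error exceeds $2(1+4q^2z)\Lambda(1/N)$ with probability at most $\min\{1,2qe^{-z}\}$. Now integrate over $z>0$. The equivalences follow from Proposition 2.1 (iii) and (iv). ■

We next pass to optimal values and solutions. Let $\vartheta:=\inf_Xv$ and $\vartheta_N:=\inf_Xv_N$, and let $X^*$ and $X_N$ be the sets of minimizers.

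**Theorem 3.2** *With probability at least $1-2qe^{-N\varepsilon/(4q^2)}$,*
$$
|\vartheta_N-\vartheta|\le2\Lambda(\varepsilon)\quad\text{and}\quad v(x)\le\vartheta+4\Lambda(\varepsilon)\ \text{ for all }x\in X_N.
$$
*Suppose also that $X\subset\mathbb R^n$, $X^*\neq\emptyset$ and $v\ge\vartheta+\kappa\,d(\cdot,X^*)^\nu$ on $X$, with $\kappa,\nu>0$. Then on the same event $d(x,X^*)\le(4\Lambda(\varepsilon)/\kappa)^{1/\nu}$ for all $x\in X_N$.*

**Proof.** If $\sup_X|v_N-v|\le2\Lambda(\varepsilon)$, the infima differ by at most $2\Lambda(\varepsilon)$. For $x\in X_N$ we then have $v(x)\le\vartheta_N+2\Lambda(\varepsilon)\le\vartheta+4\Lambda(\varepsilon)$. The growth condition gives the last claim. ■

Lemma 3.1 also settles convergence of the sets for a fixed $P_0$. The proof uses the mixing argument of Robinson [15].

**Proposition 3.1** *If all $\sigma_i$ vanish, then $\mathcal P_N=\mathcal P$ almost surely. Otherwise, let $\sigma_*$ be the smallest positive $\sigma_i$. Then almost surely*
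$$
\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le2\sqrt q\,\sigma_*^{-2}\|m_N-m_0\|.
$$

**Proof.** Almost surely $c_i=0$ whenever $\sigma_i=0$. Put $d:=m_N-m_0$ and $\theta:=\sum_{\sigma_i>0}|c_i|/\sigma_i^2$. It suffices to bound the distance by $2\theta$, and we may assume $0<\theta\le1$. By Lemma 3.1 there are $R_\pm\in\mathscr P$ with $m(R_\pm)=m_0\pm d/\theta$.

Recall that $K$ is convex and contains $0$. Hence $P\in\mathcal P$ implies $(1-\theta)P+\theta R_+\in\mathcal P_N$, and $P\in\mathcal P_N$ implies $(P+\theta R_-)/(1+\theta)\in\mathcal P$. Each operation moves $P$ by at most $2\theta$. ■

By Hoeffding's inequality, the convergence hypothesis [19, Assumption 3.1] thus holds without any constraint qualification. Each fixed $P_0$ has the rate $N^{-1/2}$, but the constant is unbounded in $P_0$. The next section shows that the uniform rate can be much slower.

## 4 Approximations of the distributional set

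We compute $\Lambda$ for two standard constructions. This requires error bounds that hold on all of $M$.

### 4.1 Moment problems

Let $\Xi$ be a compact interval, and consider $p$ equalities and $q-p$ inequalities, so that $K=\{0\}^p\times\mathbb R_-^{q-p}$. Call an index set $I$ *admissible* if $\{1,\dots,p\}\subset I\subset\{1,\dots,q\}$. Let $U_I$ be the span of $1$ and the $\psi_i$, $i\in I$.

**Assumption 4.1** *The map $\psi$ is $C^q$. For every admissible $I$, each nontrivial linear combination of $1$ and the $\psi_i$, $i\in I$, has at most $|I|$ zeros in $\Xi$, counted with multiplicity.*

This is the extended Chebyshev property [9]. It holds for $\psi_i(\xi)=\xi^i$ on any interval when $p=q$. By Descartes' rule of signs, it holds for these moments with any $p$ when $\Xi\subset(0,\infty)$. After an affine change of variable we take $\Xi=[0,1]$.

Let $\|g\|_{C^n}:=\max_{j\le n}\|g^{(j)}\|_\infty$. For $s=n+\gamma$, with $n\ge0$ an integer and $0<\gamma\le1$, let $\|g\|_s$ be $\|g\|_{C^n}$ plus the $\gamma$-Hölder constant of $g^{(n)}$. Let $\mathbb H_s$ be the Hausdorff distance for the metric $\sup_{\|g\|_s\le1}(\mathbb E_P[g]-\mathbb E_Q[g])$. For $s=1$ this metric is equivalent to $d_W$. In this subsection, $C$ depends only on $\psi$ and $s$.

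**Theorem 4.1** *Let Assumption 4.1 hold and $0<s\le q$.*

*(i) $\mathbb H_s(\mathcal P(m),\mathcal P(m'))\le C\|m-m'\|^{s/q}$ for all $m,m'\in M$.*

*(ii) If $\sup_x\|f(x,\cdot)\|_s\le1$, then $\Lambda(\varepsilon)\le C\varepsilon^{\min\{s/q,1/2\}}$ on $(0,1]$.*

*(iii) If $p=q$, there is such a cost, independent of $x$, for which $\Lambda(\varepsilon)\asymp\varepsilon^{\min\{s/q,1/2\}}$ on $(0,1]$.*

For $s=q$, part (i) is a linear Hoffman bound with one constant for the whole moment space. For Lipschitz costs and $q\ge2$ moment equalities, the optimal uniform rate is $N^{-1/q}$, and the optimal exponent in (1.2) is of order $\delta^q$. Since the cost in (iii) does not depend on $x$, the lower bound also applies to the optimal value $\vartheta$.

The proof uses the classical zero counting of Markov–Krein theory [9]. Define the *weight* $w(S)$ of $S\subset[0,1]$ by counting interior points twice and endpoints once.

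**Lemma 4.1** *If $I$ is admissible and $w(S)\le|I|$, some nonzero $u_0\in U_I$ is nonnegative and vanishes on $S$. If $w(S)=|I|$, its zero set is exactly $S$.*

**Proof.** Prescribe double zeros at the interior points of $S$ and simple zeros at the endpoints in $S$. Then raise the multiplicity at $0$ by $|I|-w(S)$. These $|I|$ linear conditions have a nonzero solution in $U_I$. By Assumption 4.1 it has no other zeros, and its interior zeros are exactly double. Hence it does not change sign. ■

For continuous $g$, put $V_g(m):=\max_{P\in\mathcal P(m)}\mathbb E_P[g]$. The maximum exists by weak compactness.

**Lemma 4.2** *For $g\in C^q$ and $m,m'\in M$,*
$$
|V_g(m)-V_g(m')|\le C\|g\|_{C^q}\|m-m'\|.
$$

**Proof.** The functions $1,\psi_1,\dots,\psi_q$ are linearly independent, so $M$ has interior points. Let $m$ be one, and let $\lambda$ be a supergradient of the concave function $V_g$ at $m$. For $i>p$, $V_g$ is nondecreasing in $m_i$, so $\lambda_i\ge0$. Moreover,

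$$
u(\xi):=V_g(m)+\lambda^T(\psi(\xi)-m)\ge V_g(\psi(\xi))\ge g(\xi).
$$

Let $P^*$ attain $V_g(m)$, let $S$ be its support, and let $I:=\{i:m_i(P^*)=m_i\}$. This index set is admissible. We have

$$
0\le\mathbb E_{P^*}[u-g]=\lambda^T(m(P^*)-m)\le0.
$$

Thus $u=g$ on $S$, and $\lambda_i=0$ for $i\notin I$. In particular $u\in U_I$.

Put $n:=|I|$. We claim that $w(S)\ge n+1$. Otherwise, take $u_0$ from Lemma 4.1 and write $u_0=\ell\circ\psi$, where $\ell$ is affine and depends only on the coordinates in $I$. Then $\ell\ge0$ on $M$ and $\ell(m)=\mathbb E_{P^*}[u_0]=0$. Since $m$ is interior, $\ell\equiv0$, a contradiction.

The nonnegative function $u-g$ vanishes on $S$, and its derivative vanishes at the interior points of $S$. So it has zeros $z_0,\dots,z_n$, listed with multiplicity. The divided differences satisfy

$$
|u[z_0,\dots,z_j]|=|g[z_0,\dots,z_j]|\le\|g\|_{C^q},\qquad j=0,\dots,n.
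$$

For any $z\in[0,1]^{n+1}$, the linear map $u\mapsto(u[z_0,\dots,z_j])_{j\le n}$ is injective on $U_I$ by Assumption 4.1. It depends continuously on $z$ because $U_I\subset C^n$. By compactness, the inverses are bounded uniformly in $z$ and in the finitely many $I$. Hence $\|\lambda\|\le C\|g\|_{C^q}$, and

$$
V_g(m')\le V_g(m)+C\|g\|_{C^q}\|m'-m\|\qquad\text{for all }m'\in M. \tag{4.1}
$$

If $m$ is a boundary point, take interior points $m^j\to m$. Weak limits of maximizers for $m^j$ lie in $\mathcal P(m)$, so $\limsup_jV_g(m^j)\le V_g(m)$. Thus (4.1) holds for all $m\in M$. Exchanging $m$ and $m'$ finishes the proof. ■

**Proof of Theorem 4.1.** Parts (i) and (ii). Let $\|g\|_s\le1$, with $s=n+\gamma$, and let $0<h\le1$. Extend $g$ by its Taylor polynomials of degree $n$ at the endpoints. Convolve it, at scale $h$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,n$ vanish. This standard smoothing gives $g_h$ with

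$$
\|g-g_h\|_\infty\le Ch^s,\qquad\|g_h\|_{C^q}\le Ch^{s-q}.
$$

For $m\ne m'$ choose $h^q=\|m-m'\|/\Delta$. Lemma 4.2 yields

$$
|V_g(m)-V_g(m')|\le C\big(h^s+h^{s-q}\|m-m'\|\big)\le C\|m-m'\|^{s/q}. \tag{4.2}
$$

Part (ii) follows from Proposition 2.1 (iv).

Now let $P\in\mathcal P(m)$. The set $\mathcal P(m')$ is convex and weakly compact, and the expression below is affine and continuous in each of $P'$ and $g$. By the minimax theorem [17],

$$
\min_{P'\in\mathcal P(m')}\sup_{\|g\|_s\le1}(\mathbb E_P[g]-\mathbb E_{P'}[g])=\sup_{\|g\|_s\le1}(\mathbb E_P[g]-V_g(m')).
$$

Since $\mathbb E_P[g]\le V_g(m)$, part (i) follows from (4.2) and symmetry.

Part (iii). For $0<h<1$, place mass $2^{1-q}\binom qj$ at $jh/q$, $j=0,\dots,q$. Let $A_h$ collect the masses with $q-j$ odd, and $B_h$ those with $q-j$ even. Both are probability measures. The vector $m(B_h)-m(A_h)$ is $2^{1-q}$ times a $q$-th finite difference of $\psi$, so its norm is at most $Ch^q$.

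The support of $A_h$ has weight exactly $q$. Integrating the function $u_0$ of Lemma 4.1 shows that every $P\in\mathcal P(m(A_h))$ is concentrated on this support.

Let $b:=1/(4q)$. Take a smooth $\varphi\ge0$ supported in $[1-\frac1{2q},1+\frac1{2q}]$ with $\varphi(1)=1$, and set

$$
g(\xi):=\sum_{l\ge1}b^{ls}\varphi(\xi/b^l).
$$

The series converges in $C^n$. Its terms have disjoint supports, and their $n$-th derivatives have the same $\gamma$-Hölder constant. So $\|g\|_s<\infty$.

For $h=b^l$ we have $g(h)=h^s$, while $g(jh/q)=0$ for $j=0,\dots,q-1$. Therefore

$$
V_g(m(A_h))=0,\qquad V_g(m(B_h))\ge2^{1-q}h^s.
$$

Take $f:=g/\|g\|_s$. Since $\omega$ is monotone, $\omega(t)\ge ct^{s/q}$ on $(0,1]$ for some $c>0$. Proposition 2.1 (iii) completes the proof. ■

The restriction to an interval matters.

**Example 4.1** Let $\Xi=[0,1]^2$ and $K=\{0\}$, and let $\psi$ list the monomials of degrees $1$ to $4$. Take seven equally spaced collinear interior points with masses $2^{-5}\binom6j$, $j=0,\dots,6$. Let $A$ collect the three odd $j$ and $B$ the four even $j$. Then $m(A)=m(B)$.

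Move the middle atom of $A$ slightly off the line to obtain $A'$. Three noncollinear points are the common zeros of the three pairwise products of the equations of the lines joining them. The sum of the squares of these products has degree four. So every measure in $\mathcal P(m(A'))$ is concentrated on the three points.

Let $g\ge0$ be smooth, zero near the support of $A$, and positive at an atom of $B$. Then $V_g(m(A'))=0$ for $A'$ arbitrarily close to $A$, while $V_g(m(A))\ge\mathbb E_B[g]>0$. Thus $\omega(0+)>0$. By Corollary 3.1, no estimator converges uniformly, although the cost is smooth.

### 4.2 The distributional set of Delage and Ye

Let $\Xi\subset\mathbb R^k$ be compact and convex, with nonempty interior and diameter $D$. For $\mu\in\Xi$ and $\Sigma\succeq0$ let

$$
\mathcal D(\mu,\Sigma):=\{P\in\mathscr P:\mathbb E_P[\xi]=\mu,\ \mathrm{Cov}_P(\xi)\preceq\Sigma\}.
$$

This is the limiting set in [19, Section 4.3], with the support constraint of [2] retained. It equals $\mathcal P(m)$ for $\psi(\xi)=(\xi,\xi\xi^T)$, $K=\{0\}\times\{S:S\preceq0\}$ and $m=(\mu,\Sigma+\mu\mu^T)$. Here $q=k(k+3)/2$.

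For a unit vector $\theta$, let $h(\theta):=\max_{\xi\in\Xi}\theta^T\xi$. The *cap* of height $s\ge0$ in direction $\theta$ is $\{\xi\in\Xi:\theta^T\xi\ge h(\theta)-s\}$. Define

$$
\rho(s):=\text{the supremum of the diameters of the caps of height }s.
$$

The function $\rho$ is nondecreasing. Shrinking a cap towards a point where $h(\theta)$ is attained gives the first inequality below. Taking $\theta$ along a diameter gives the second:

$$
\rho(\lambda s)\le\lambda\rho(s)\quad(\lambda\ge1),\qquad\rho(s)\ge\min\{s,D\}. \tag{4.3}
$$

In particular, for a random variable $T\ge0$ and $s>0$,

$$
\mathbb E[\rho(T)]\le(1+\mathbb E[T]/s)\,\rho(s). \tag{4.4}
$$

#### 4.2.1 Error bound

**Theorem 4.2** *For all $\mu,\mu'\in\Xi$ and $\Sigma,\Sigma'\succeq0$,*
$$
\mathbb H_W\big(\mathcal D(\mu,\Sigma),\mathcal D(\mu',\Sigma')\big)\le13\,\rho\big(\|\mu-\mu'\|+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F\big).
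$$

The covariance matrices may be singular and the means may lie on the boundary. Without a support constraint, one can pass between two such sets by an affine map, a device associated with the Gelbrich distance [6, 13]. That map may leave $\Xi$. The next lemma restores the support while keeping the mean and not increasing the covariance.

**Lemma 4.3** *Let $\xi$ be a random vector in $\Xi$. Let $Y$ be square integrable, with $\mathbb E[Y]=\mu\in\Xi$ and $\mathbb E\|\xi-Y\|\le\eta$, where $\eta>0$. Then there is a random vector $\tilde\xi$ in $\Xi$ with*
$$
\mathbb E[\tilde\xi]=\mu,\qquad\mathrm{Cov}(\tilde\xi)\preceq\mathrm{Cov}(Y),\qquad\mathbb E\|\xi-\tilde\xi\|\le13\rho(\eta).
$$

**Proof.** Let $d=\min_{\|\theta\|=1}(h(\theta)-\theta^T\mu)$ be the distance from $\mu$ to $\partial\Xi$, and let $\theta_0$ attain the minimum. The variable $H:=h(\theta_0)-\theta_0^T\xi\ge0$ has mean at most $d+\eta$. Both $\xi$ and $\mu$ lie in the cap of height $H+d$ in direction $\theta_0$. By (4.4),

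$$
\mathbb E\|\xi-\mu\|\le4\rho(\max\{d,\eta\}). \tag{4.5}
$$

If $d\le\eta$, take $\tilde\xi=\mu$. Assume from now on that $\eta<d$. Then $\mu$ is interior, and $\eta\le\rho(\eta)$ by (4.3).

*Restoring the support.* Let $S\in[0,1)$ be the smallest number such that $Z:=(1-S)Y+S\mu\in\Xi$. It is a continuous function of $Y$. Put $T:=\|\xi-Y\|$. We claim that

$$
S\le T/d,\qquad\|\xi-Z\|\le\rho(T). \tag{4.6}
$$

If $S=0$, then $Z=Y\in\Xi$, so $T\le D$ and (4.3) gives the claim. If $S>0$, then $Z\in\partial\Xi$. Let $\theta$ be an outer unit normal at $Z$. Then

$$
T\ge\theta^TY-h(\theta)=\frac S{1-S}\,\theta^T(Z-\mu)\ge Sd.
$$

Also $\theta^T\xi\ge\theta^TY-T\ge h(\theta)-T$. So $\xi$ and $Z$ lie in a common cap of height $T$, which proves (4.6). Consequently

$$
\mathbb E[S]\le\eta/d,\qquad\mathbb E\|\xi-Z\|\le2\rho(\eta).
$$

*Restoring the mean.* Let

$$
b:=\mathbb E[Y-Z]=\mathbb E[S(\xi-\mu)]+\mathbb E[S(Y-\xi)].
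$$

The first expression gives $\|b\|\le\eta+2\rho(\eta)\le3\rho(\eta)$. In the second expression, the first term lies in $\mathbb E[S](\Xi-\mu)$ and the other has norm at most $\eta$. The convex set $\Xi-\mu$ contains the ball of radius $d$ about $0$, so both terms lie in $(\eta/d)(\Xi-\mu)$. With $\tau:=2\eta/d$, we obtain $\mu+b/\tau\in\Xi$. Define

$$
\tilde\xi:=\frac{Z+\tau(\mu+b/\tau)}{1+\tau}\in\Xi.
$$

Its mean is $\mu$, and

$$
\mathrm{Cov}(\tilde\xi)\preceq\mathrm{Cov}(Z)\preceq\mathbb E[(1-S)^2(Y-\mu)(Y-\mu)^T]\preceq\mathrm{Cov}(Y).
$$

Finally, $(1+\tau)(\tilde\xi-\xi)=(Z-\xi)+b+\tau(\mu-\xi)$. By (4.5) and (4.3),

$$
\mathbb E\|\tilde\xi-\xi\|\le5\rho(\eta)+8(\eta/d)\rho(d)\le13\rho(\eta).\qquad■
$$

**Proof of Theorem 4.2.** Let $\eta$ be the argument of $\rho$ in the statement. If $\eta=0$, the sets coincide. Otherwise let $\xi$ have a law in $\mathcal D(\mu',\Sigma')$. Almost surely $\xi-\mu'$ lies in the range of $\Sigma'$. Using the pseudoinverse, write $\xi=\mu'+\Sigma'^{1/2}W$ with $\mathbb E[W]=0$ and $\mathbb E[WW^T]\preceq I$.

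The vector $Y:=\mu+\Sigma^{1/2}W$ has mean $\mu$ and satisfies $\mathrm{Cov}(Y)\preceq\Sigma$ and $\mathbb E\|\xi-Y\|\le\eta$. Lemma 4.3 gives a law in $\mathcal D(\mu,\Sigma)$ within $13\rho(\eta)$ of the law of $\xi$. The other direction is symmetric. ■

#### 4.2.2 Rate of convergence

**Theorem 4.3** *There are $c,C>0$, depending only on $\Xi$, such that the following hold for all $\varepsilon\in(0,1]$.*

*(i) If $f(x,\cdot)$ is $L$-Lipschitz for every $x$, then $\Lambda(\varepsilon)\le CL\rho(\sqrt\varepsilon)$.*

*(ii) Let $f(x,\xi)=(u^T\xi-u_0)_+$, where $x=(u,u_0)$ ranges over $\|u\|\le1$ and $|u_0|\le\max_\Xi\|\xi\|$. Then $\Lambda(\varepsilon)\ge c\rho(\sqrt\varepsilon)$.*

The optimal uniform rate for Lipschitz costs is therefore $\rho(N^{-1/2})$. It is already forced by the hinge cost that appears in conditional value-at-risk models.

| Support $\Xi$ | Order of $\rho(s)$ | Optimal uniform rate |
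|---|---|---|
| Interval | $s$ | $N^{-1/2}$ |
| Ellipsoid, $k\ge2$ | $s^{1/2}$ | $N^{-1/4}$ |
| $\ell_\nu$ ball, $2\le\nu<\infty$, $k\ge2$ | $s^{1/\nu}$ | $N^{-1/(2\nu)}$ |
| Polytope, $k\ge2$ | $1$ | no uniform convergence |

For the $\ell_\nu$ ball, Clarkson's inequality bounds $\rho$ from above, and a cap in a coordinate direction bounds it from below. For any $\Xi$ with $k\ge2$, an inscribed ball touching $\partial\Xi$ shows that $\rho(s)\ge c\sqrt s$ for small $s$. So no such support has a rate better than $N^{-1/4}$.

**Proof of Theorem 4.3.** Part (i). If $\|m-m'\|\le t\Delta$ with $t\le1$, the corresponding means and covariance matrices differ by at most $Ct$. The Powers–Størmer inequality [14] states that $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ is at most the trace norm of $\Sigma-\Sigma'$. Theorem 4.2 and (4.3) thus give $\omega(t)\le CL\rho(\sqrt t)$. By (4.3) again, $\sqrt{\varepsilon/t}\,\rho(\sqrt t)\le\rho(\sqrt\varepsilon)$ for $t\ge\varepsilon$.

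Part (ii) requires a longer construction, which is given in the appendix. ■

**Remark 4.1** Let $\mu_N,\Sigma_N$ be the sample mean and covariance. In [2, 18] the sampled set is enlarged to all $P$ satisfying

$$
\mathbb E_P[\xi-\mu_N]\,\mathbb E_P[\xi-\mu_N]^T\preceq\gamma_1\Sigma_N,\qquad\mathbb E_P[(\xi-\mu_N)(\xi-\mu_N)^T]\preceq\gamma_2\Sigma_N,
$$

where $\gamma_1\ge0$ and $\gamma_2\ge1$. This set contains $\mathcal D(\mu_N,\Sigma_N)$. Since $\mathrm{tr}\,\Sigma_N\le D^2$, each of its elements lies in some $\mathcal D(a,\gamma_2\Sigma_N)$ with $\|a-\mu_N\|\le D\sqrt{\gamma_1}$. By Theorem 4.2, the enlargement changes $v_N$ by at most

$$
13L\rho\big(D(\sqrt{\gamma_1}+\sqrt{\gamma_2}-1)\big).
$$

At a fixed confidence level, So's parameters satisfy $\gamma_1=O(N^{-1})$ and $\gamma_2-1=O(N^{-1/2})$. The enlarged scheme therefore also attains the rate $\rho(N^{-1/2})$.

## 5 Robust equilibrium problem

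Consider the game of [19, Section 5]. Player $i=1,\dots,n$ chooses $y_i\in Y_i$ to minimize

$$
v_i(y_i,y_{-i}):=\sup_{P\in\mathcal P_i}\mathbb E_P[f_i(y_i,y_{-i},\xi)].
$$

Suppose that $\mathcal P_i$ is defined by $q_i$ moment functions, and that Assumption 2.1 holds for each player with $X=Y_1\times\dots\times Y_n$. Let $\Lambda_i$ be the modulus (2.1) for player $i$, and let $v_i^N$ be the sampled objective. The players may use the same sample or different samples.

**Theorem 5.1** *For all $P_0$, $N$ and $\varepsilon>0$, with probability at least $1-\sum_i2q_ie^{-N\varepsilon/(4q_i^2)}$, every Nash equilibrium $y^N$ of the sampled game satisfies*
$$
v_i(y^N)\le\inf_{y_i\in Y_i}v_i(y_i,y^N_{-i})+4\Lambda_i(\varepsilon),\qquad i=1,\dots,n.
$$

Thus every sampled equilibrium is an approximate equilibrium of the true game, at the rates computed in Section 4.

**Proof.** By (3.1) and a union bound, with the stated probability $\sup_X|v_i^N-v_i|\le2\Lambda_i(\varepsilon)$ for all $i$. Then, for any $y_i\in Y_i$,

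$$
v_i(y^N)\le v_i^N(y^N)+2\Lambda_i(\varepsilon)\le v_i^N(y_i,y^N_{-i})+2\Lambda_i(\varepsilon)\le v_i(y_i,y^N_{-i})+4\Lambda_i(\varepsilon).\qquad■
$$

## 6 Appendix

**Proof of Theorem 4.3 (ii).** We find a distribution whose distributional set is confined to a chord of $\Xi$. We then show that a contamination of mass $\varepsilon$ admits mass far beyond the end of that chord.

The construction uses only mixtures and costs $(u^T(\xi-w'))_+$ with $w'\in\Xi$, so it is invariant under translations. We may therefore assume that $\Xi$ contains the ball of radius $r_0>0$ about $0$. Then $\|\xi\|\le D$ on $\Xi$. By monotonicity of $\Lambda$ and (4.3), it suffices to prove $\Lambda(\varepsilon)\ge c\rho(s)$ for

$$
\varepsilon\le\frac12,\qquad s:=\frac{r_0^2}{2D}\sqrt{\frac\varepsilon k}\le\frac{r_0}2.
$$

Dirac masses at the ends of a diameter show that $\omega(1)\ge D$, so $\Lambda(\varepsilon)\ge D\sqrt\varepsilon$. This settles the case $\rho(s)\le16Ds/r_0$. Assume that $\rho(s)>16Ds/r_0$.

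*The chord.* The interior points of $\Xi$ are dense in every cap of positive height. So there are interior points $y,z$ in a cap of height $s$, with direction $\theta$, such that $\|y-z\|\ge\rho(s)/2$. Put $w:=(y+z)/2$ and $b:=(y-z)/4$.

The point $w$ is interior and $\theta^Tw\ge h(\theta)-s>0$. Hence $w':=(1+\tau)w\in\partial\Xi$ for some $\tau>0$. From $(1+\tau)(h(\theta)-s)\le h(\theta)$ and $h(\theta)\ge r_0$ we get

$$
\tau\le2s/r_0\le1,\qquad\tau D<\rho(s)/8\le\|b\|. \tag{6.1}
$$

The point $z':=(1-\tau)z$ is interior. Let $A$ be uniform on $\{z',w'\}$. Its mean is $o:=z+(1+\tau)b$ and its covariance is $aa^T$, where

$$
a:=\frac{w'-z'}2=b+\frac\tau2(w+z),\qquad\|a-b\|\le\tau D.
$$

Let $u:=b/\|b\|$ and $g(\xi):=(u^T(\xi-w'))_+$. Then $g=f(\bar x,\cdot)$ for some $\bar x\in X$.

Every $P\in\mathcal D(o,aa^T)$ is concentrated on the line through $z'$ and $w'$. Since $z'$ is interior and $w'$ is a boundary point, $w'+\lambda a\notin\Xi$ for $\lambda>0$. By (6.1), $u^Ta>0$, so $g$ vanishes on the part of the line inside $\Xi$. Therefore

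$$
V(\bar x,m(A))=0. \tag{6.2}
$$

On the other hand, $y-w'=2b-\tau w$, so $g(y)\ge2\|b\|-\tau D\ge\|b\|$.

*The contamination.* Let $B$ put mass $1/24$ at $y=o+(3-\tau)b$, mass $(3-\tau)/24$ at $o-b=z+\tau b$, and the remaining mass at $o$. All three points lie on the segment $[z,y]$. The mean of $B$ is $o$, and

$$
\mathrm{Cov}_B(\xi)=\frac{(3-\tau)^2+(3-\tau)}{24}\,bb^T\preceq\tfrac12bb^T\preceq aa^T+\tau^2D^2I.
$$

Let $U$ be uniform on the $2k$ points at distance $r_0$ from $0$ on the coordinate axes. It has mean $0$ and second moment matrix $(r_0^2/k)I$. Set

$$
A':=(1-\varepsilon)A+\varepsilon U,\qquad B':=(1-\varepsilon)B+\varepsilon\delta_0.
$$

These measures have the same mean. By (6.1) and the definition of $s$,

$$
\mathbb E_{A'}[\xi\xi^T]-\mathbb E_{B'}[\xi\xi^T]\succeq(\varepsilon r_0^2/k-\tau^2D^2)I\succeq0.
$$

Thus $B'\in\mathcal P(m(A'))$, and

$$
V(\bar x,m(A'))\ge\frac{1-\varepsilon}{24}\,g(y)\ge\frac{\rho(s)}{384}.
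$$

Since $\|m(A')-m(A)\|\le\varepsilon\Delta$, comparison with (6.2) gives $\Lambda(\varepsilon)\ge\omega(\varepsilon)\ge\rho(s)/384$. ■
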